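# Finsler Graph Laplacians, Sampling Noise, and Too Many Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Finsler graph Laplacian of Roddenberry and Baraniuk is built from kernel estimates of the gradient, and its consistency theory concerns smooth signals only. We ask for which bandwidths it can have the right spectrum. For $n$ uniform samples of a flat torus of dimension $d\ge2$, the answer changes when the number of neighbors passes $n^{1/(d+3)}$. At any larger power of $n$, the spectral gap collapses for every smooth, compactly supported kernel. At any smaller positive power, every eigenvalue converges, for all Minkowski norms and a dense class of such kernels. This convergence is caused by sampling noise, since the noiseless energy has no spectral gap at any bandwidth. The same threshold decides whether a Finslerian graph neural network smooths all of its inputs at the continuum rate.

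## 1 Introduction

Diffusion on a graph is useful because it damps rough signals and keeps smooth ones. Both effects are recorded by the spectrum of the Laplacian. Consistency on smooth test functions accounts only for the second.

Roddenberry and Baraniuk (2026) discretize the Finsler Laplacian by fitting a gradient at each sample point and then measuring it in a Minkowski norm. Differences across edges are therefore averaged before they are penalized, and they can cancel. If the empirical averages are replaced by integrals, rapidly oscillating signals have almost no energy. This suggests that the operator never has the right spectrum.

We find that it can, provided that the graph is not too dense. The fluctuations of the point cloud penalize the signals that the kernel cannot see. The penalty vanishes at critical points of a kernel density estimate, and the outcome depends on whether some critical point has *two* samples very close to it. Specifically, we

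1. Identify the critical bandwidth $n^{-(d+2)/(d(d+3))}$ (Section 2.2)
2. Prove that larger bandwidths produce many spurious eigenvalues near zero (Theorem 2(a))
3. Prove compactness and convergence of all eigenvalues at smaller bandwidths, for a dense class of kernels (Theorem 2(b))
4. Deduce the worst-case smoothing rate of Finslerian graph neural networks (Section 3).

**Related Work.** Spectral convergence is well understood for graph Laplacians that penalize each edge separately (García Trillos and Slepčev, 2018; García Trillos et al., 2020; Divol, 2026). There, the bandwidth may tend to zero arbitrarily slowly. Harlim et al. (2023) study spectra of operators built from global radial basis interpolation. Tapiro-Moshe et al. (2026) bound the error of moving least squares for smooth functions on random samples.

The closest work concerns zero-energy modes in peridynamic correspondence models, which use the same gradient estimate. Du and Tian (2018) observe that the continuum energy cannot be coercive for integrable kernels, and restore coercivity with a singular kernel. Other remedies add a penalty (Silling, 2017) or break radial symmetry (Lee and Du, 2020). We keep the kernel smooth and radial and add nothing to the energy. We know of no earlier result that obtains the correct spectrum for such an energy from randomness of the points.

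Our proofs borrow the shadow kernel from mean shift (Cheng, 1995), the use of Kergin interpolation for nearby critical points from Gass and Stecconi (2023), and an uncertainty argument in the style of Donoho and Stark (1989).

## 2 Spectra of Finsler Laplacians

Let $\mathcal M=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $F^*:\mathbb R^d\to[0,\infty)$ be convex and positively homogeneous of degree one, and positive and $C^1$ away from the origin. The Finsler Laplacian is the derivative of the energy
$$E[f]=\int_{\mathcal M}\tfrac12F^*(\nabla f)^2\,dx,\qquad f\in H^1(\mathcal M).$$
We define its variational eigenvalues by
$$\lambda_k[E]=\sup_{\operatorname{codim}V\le k}\ \inf_{0\ne f\in V}\frac{2E[f]}{\|f\|_{L^2}^2},\qquad k\ge0,\tag{1}$$
where $V$ ranges over linear subspaces.

**Remark.** For a Riemannian norm, these are the usual eigenvalues with multiplicity. For any norm, $\lambda_0=0$ and $\lambda_1>0$ is the spectral gap, the minimum of the quotient over functions of mean zero.

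### 2.1 The Finsler Graph Laplacian

Let $\mathcal X=\{x_i\}_{i=1}^n$ be independent uniform samples of $\mathcal M$. Call a kernel $\kappa$ *admissible* if it is smooth, radial, nonnegative, supported in the closed unit ball, and normalized by $\int\kappa(z)\,z\otimes z\,dz=I$. With $\kappa_\epsilon=\epsilon^{-d}\kappa(\cdot/\epsilon)$ and periodic displacements, put
$$C_{\epsilon,n}(x)=\frac1{n\epsilon^2}\sum_i\kappa_\epsilon(x-x_i)(x-x_i)^{\otimes2},$$
$$\nabla_{\epsilon,n}f(x)=\frac{C^\dagger_{\epsilon,n}(x)}{n\epsilon^2}\sum_i\kappa_\epsilon(x-x_i)\big(f(x)-f(x_i)\big)(x-x_i).$$
Here $C^\dagger=(C^4+\epsilon^4I)^{-1}C^3$, as in Roddenberry and Baraniuk (2026). The pseudoinverse would serve equally well. The Finsler graph Laplacian $\mathcal L$ is the gradient of
$$E_{\epsilon,n}[f]=\frac1n\sum_i\tfrac12F^*(\nabla_{\epsilon,n}f(x_i))^2$$
with respect to the norm $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. We define $\lambda_k[E_{\epsilon,n}]$ by (1), using this norm.

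The *shadow* of $\kappa$ is the compactly supported function $\psi\ge0$ with $\nabla\psi(z)=-z\kappa(z)$. It satisfies $\int\psi=1$ and $\psi(0)>0$. Define
$$a(t)=e^{-(\log\max(t,1))^2},\qquad \ell(t)=(\log t)^7,\qquad A(t)=a(t)\Big[2+\cos\Big(\ell(t)\sin\frac t{10\,\ell(t)}\Big)\Big].$$
We call an admissible kernel *chirped* if $\widehat\psi(k)/A(|k|)$ has a finite positive limit as $|k|\to\infty$. This constrains only the tail of the Fourier transform, and can be arranged by an arbitrarily small perturbation:

**Proposition 1.** *Chirped kernels are dense among admissible kernels in the $C^\infty$ topology.*

The proof is in Appendix A.

### 2.2 The Critical Bandwidth

**Theorem 2.** *Let $\epsilon=n^{-\beta+o(1)}$ with $0<\beta<1/d$, and put*
$$\beta_*=\frac{d+2}{d(d+3)}.$$

*(a) Let $\beta<\beta_*$ and let $\kappa$ be any admissible kernel. There is $c>0$ such that, with probability tending to one,*
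$$\lambda_k[E_{\epsilon,n}]\le n^{-c}\quad\text{for all }k\le n^c.$$

*(b) Let $\beta>\beta_*$ and let $\kappa$ be chirped. For every $k$,*
$$\lambda_k[E_{\epsilon,n}]\to\lambda_k[E]\quad\text{in probability}.$$
*Moreover, there are numbers $\delta_n\to0$ such that, with probability tending to one, some linear map $I_n:\mathbb R^{\mathcal X}\to C^\infty(\mathcal M)$ satisfies*
$$E[I_nf]\le(1+\delta_n)E_{\epsilon,n}[f],\qquad\|f-I_nf\|_n^2\le\delta_nE_{\epsilon,n}[f]\qquad\text{for all }f.\tag{2}$$

Appendices B–D contain the proof. By (2), every signal of bounded energy is close to a continuum signal with asymptotically no more energy. In particular, sequences of bounded norm and energy are precompact.

The exponent has a short heuristic explanation. Measure distance in units of $\epsilon$, and let $N=n\epsilon^d$ be the order of the number of neighbors. Suppose two samples lie within distance $t$ of a critical point of the density estimate with kernel $\psi$. The signal equal to $+1$ and $-1$ on these samples, and zero elsewhere, has Rayleigh quotient about $t^2/(N\epsilon^2)$. There are about $\epsilon^{-d}(Nt^d)^2$ such pairs. Setting both quantities to one gives $N^{d+3}=n$. The main task is to show that no other signal causes trouble earlier.

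**Example.** For $d=2$, the critical bandwidth is $n^{-2/5}$, corresponding to $n^{1/5}$ neighbors. The pointwise analysis of Roddenberry and Baraniuk (2026) uses $\beta=1/(3d+4)$, which gives about $n^{4/5}$ neighbors. This choice falls under part (a) in every dimension $d\ge2$.

## 3 The Spectral Gap and Neural Networks

A Finslerian graph neural network with constant weights $W$ is the flow $\dot f=-\mathcal L[f]$ for the norm $F^*(\xi)^2=\langle W\xi,\sigma(W\xi)\rangle$. Here $\sigma$ is a nondecreasing, positively homogeneous activation. Our assumptions on $F^*$ hold whenever this expression is positive for $\xi\ne0$. Write $\bar f$ for the mean of $f$, and define the worst-case contraction at time $T>0$ by
$$\rho_n(T)=\sup_{f(0)\text{ nonconstant}}\frac{\|f(T)-\bar f(0)\|_n}{\|f(0)-\bar f(0)\|_n}.$$

**Corollary 3.** *In case (a) of Theorem 2, $\rho_n(T)\to1$ in probability. In case (b), $\rho_n(T)$ tends in probability to the continuum value $e^{-\lambda_1[E]T}$.*

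*Proof.* Put $\lambda=\lambda_1[E_{\epsilon,n}]$. The flow preserves the mean, and homogeneity gives
$$\tfrac d{dt}\|f-\bar f\|_n^2=-4E_{\epsilon,n}[f]\le-2\lambda\|f-\bar f\|_n^2.$$
A mean-zero minimizer $f$ of the Rayleigh quotient satisfies $\mathcal L[f]=\lambda f$, so $e^{-\lambda t}f$ is a solution. Hence $\rho_n(T)=e^{-\lambda T}$. ∎

## 4 Conclusion

We have determined the exponent at which spectral convergence of the Finsler graph Laplacian becomes possible. Adding neighbors reduces the noise in each gradient estimate, but that noise is what stabilizes the operator.

Our convergence result covers a dense class of kernels, which shows that $\beta_*$ cannot be improved in part (a). We have not proved convergence for every admissible kernel. We have also not treated the endpoint $\beta=\beta_*$, curved manifolds, or nonuniform sampling.

## Appendix A. Chirped Kernels

Near a large frequency, the oscillating part of $A$ acts as a sum of many translations with small coefficients.

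Let $k_0=te$ with $|e|=1$ and $t\to\infty$. Write $\ell=\ell(t)$, $\phi(t)=t/(10\ell(t))$, and $s=\phi'(t)\in[\frac1{20\ell},\frac1{10\ell}]$. Put
$$U(k)=\exp\big(i\ell\sin(\phi(t)+s\,e\cdot(k-k_0))\big).$$
For $|k-k_0|\le Ct^{1/4}$ we have $|k|=t+e\cdot(k-k_0)+O(t^{-1/2})$. Taylor's theorem then gives, uniformly in this ball,
$$a(|k|)=(1+o(1))a(t),\qquad A(|k|)=a(t)\big(2+\operatorname{Re}U(k)+o(1)\big).\tag{3}$$

The Fourier coefficients of $y\mapsto e^{ix\sin y}$ are the Bessel functions $J_j(x)$. They satisfy $|J_j(x)|\le|x|^{-1/3}$ (Landau, 2000) and $|J_j(x)|\le|x/2|^{|j|}/|j|!$. Thus, for $p=\pm1,\pm2$ and uniformly on $\mathbb R^d$,
$$U(k)^p=\sum_{|j|\le4\ell}c_{p,j}\,e^{ijs\,e\cdot k}+o(1),\qquad|c_{p,j}|\le\ell^{-1/3}.\tag{4}$$
Every translation in this sum has length $|js|\le2/5$.

### A.1 Proof of Proposition 1

We use bump functions of Gevrey class 2, whose Fourier transforms are $O(e^{-c\sqrt{|k|}})$. Given an admissible kernel, shrink its support slightly, mollify it by a nonnegative radial Gevrey bump, and add a small multiple of another such bump. This gives a nearby Gevrey kernel $\kappa_0$ that is positive on $\{|z|\le3/4\}$. Its shadow satisfies $\widehat\psi_0(k)=o(a(|k|))$.

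Let $\chi$ be a radial Gevrey bump equal to one for $|z|\le1/2$ and zero for $|z|\ge3/4$. Let $\psi_1$ be $\chi$ times the inverse Fourier transform of $A(|k|)1_{|k|\ge3}$. Then $\widehat\psi_1(k_0)$ is a convolution with $(2\pi)^{-d}\widehat\chi$.

In this convolution, the region $|k-k_0|>t^{1/4}$ contributes $o(a(t))$. Also, each exponential in (4) is reproduced exactly, because $\chi(jse)=1$. By (3), $\widehat\psi_1(k_0)=A(t)+o(a(t))$.

Since $\psi_1$ is smooth and radial, $\nabla\psi_1=-z\kappa_1$ for a smooth radial $\kappa_1$ supported in $\{|z|\le3/4\}$. For small $\eta>0$, the kernel $\kappa_0+\eta\kappa_1$ is nonnegative. After normalization it is chirped. ∎

## Appendix B. Sampling Noise

### B.1 Rescaling

Put $L=1/\epsilon$ and $N=n\epsilon^d$, and dilate $\mathcal M$ to $\mathbb T=\mathbb R^d/L\mathbb Z^d$. Then $L=N^{\alpha+o(1)}$ with $\alpha=\beta/(1-d\beta)$, and $\beta_*$ corresponds to $\alpha=1+2/d$. Define
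$$\mu=\frac1N\sum_i\delta_{x_i},\qquad\zeta=\sqrt N(\mu-dx),\qquad Z=\psi*\zeta,$$
$$Bf=\nabla\psi*(f\mu)-N^{-1/2}f\,\nabla Z.\tag{5}$$
Direct substitution gives $\nabla_{\epsilon,n}f=L\,C^\dagger_{\epsilon,n}Bf$.

We write $\|\cdot\|$ and $\|\cdot\|_\mu$ for the norms of $L^2(\mathbb T,dx)$ and $L^2(\mu)$. We set $v\wedge w=(v_iw_j-v_jw_i)_{i<j}$ and $\operatorname{curl}=\nabla\wedge$. The Fourier projection onto $|k|\le\omega$ is $\Pi_\omega$.

"With high probability" (w.h.p.) means with probability tending to one. The symbol $N^{-\infty}$ denotes a quantity smaller than every power of $N$. We write $\prec$ for an inequality that, for each fixed $\delta>0$, holds w.h.p. with an extra factor $N^\delta$, simultaneously for all functions and frequencies involved.

Let $w$ be deterministic, with $\|w\|+\|w\|_\infty\le b$ and $\|\nabla w\|_\infty\le bN$. Bernstein's inequality on a net of polynomial size gives
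$$\mathbb P\{\|w*\zeta\|_\infty>b\log N\}=N^{-\infty}.\tag{6}$$
Hence, w.h.p., $|\nabla Z|+|\nabla^2Z|\le C\log N$, unit balls have $\mu$-measure at most $C$, and $C^\dagger_{\epsilon,n}=I+o(1)$ uniformly. Since $F^*$ is Lipschitz and comparable to the Euclidean norm, on this event all $f$ satisfy
$$2E_{\epsilon,n}[f]=(1+o(1))L^{2-d}\|F^*(Bf)\|_\mu^2,\qquad\|f\|_n^2=L^{-d}\|f\|_\mu^2.\tag{7}$$

### B.2 Small-Ball Inequalities

We use Esseen's inequality, which follows by testing against a product of Fejér kernels. For a random vector $S\in\mathbb R^M$,
$$\mathbb P\{|S_j-c_j|\le t_j\ \forall j\}\le C^M\prod_jt_j\int_{\{|\tau_j|\le1/t_j\ \forall j\}}|\mathbb Ee^{i\tau\cdot S}|\,d\tau.\tag{8}$$

Suppose the points form a Poisson process of intensity $N$, or consist of at least $n/2$ independent uniform samples. For real $w$ supported in a ball of bounded radius,
$$\Big|\mathbb E\exp\Big(\frac i{\sqrt N}\sum_lw(x_l)\Big)\Big|\le\exp\Big(-cN\int\big(1-\cos(w/\sqrt N)\big)\Big).\tag{9}$$
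In the Poisson case this follows from Campbell's formula. In the other case, write $|\mathbb Ee^{iw(x)/\sqrt N}|^2=\mathbb E\cos((w(x)-w(x'))/\sqrt N)$ with $x'$ an independent copy of $x$, and use $\mathbb P\{w(x')=0\}\ge1/2$. In either model we put $\nabla Z=N^{-1/2}\sum_l\nabla\psi(\cdot-x_l)$.

**Lemma 4.** *Let $\kappa$ be admissible and fix $m$. Let $y_0,\dots,y_m$ be distinct points in a ball of bounded radius, and put $\pi_j=\prod_{i<j}|y_j-y_i|$. In either model, for all $c_j\in\mathbb R^d$ and $t_j>0$,*
$$\mathbb P\{|\nabla Z(y_j)-c_j|\le t_j\ \forall j\}\le C\prod_{j=0}^m(t_j/\pi_j)^d+Ce^{-cN}.$$

*Proof.* Center the ball at the origin. For $\tau\in(\mathbb R^d)^{m+1}$, define $T_\tau v=\sum_j\tau_j\cdot\nabla v(y_j)$ and $w_\tau(x)=T_\tau\psi(\cdot-x)$. Let $|\tau|_*$ be the norm of $T_\tau$ on the polynomials of degree at most $2m+1$, equipped with a fixed norm.

Kergin interpolation at doubled nodes gives a polynomial of this degree with the same gradients as $v$ at the $y_j$. Its norm is at most $C\|v\|_{C^{2m+1}}$, uniformly in the nodes (Kergin, 1980; Micchelli, 1980). Therefore $|T_\tau v|\le C|\tau|_*\|v\|_{C^{2m+1}}$.

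If $|\tau|_*=1$, this gives $\|w_\tau\|_{C^2}\le C$. We also have $\|\nabla w_\tau\|_\infty\ge c$. Otherwise, a weak limit of the $T_\tau$ would be a nonzero compactly supported distribution $T$ with $T*\psi=0$. This is impossible because $\widehat T$ and $\widehat\psi$ are entire.

So some directional derivative of $w_\tau$ lies between two positive constants on a cube of fixed size. Changing variables along that direction gives $\int(1-\cos(sw_\tau))\ge c\min(s^2,1)$ for every real $s$. By (9), the characteristic function of $(\nabla Z(y_j))_j$ at an arbitrary $\tau$ is at most $e^{-c|\tau|_*^2}+e^{-cN}$ in modulus.

Choose an orthonormal basis $(e_l)$ with $|e_l\cdot(y_i-y_j)|\ge c|y_i-y_j|$ for all $i,j,l$. A random basis has this property with positive probability. Test $T_\tau$ on the polynomials with gradients $e_l\prod_{i<j}e_l\cdot(x-y_i)$. The resulting linear map of $\tau$ is block triangular, with determinant at least $c\prod_j\pi_j^d$ in modulus. Hence $\int e^{-c|\tau|_*^2}d\tau\le C\prod_j\pi_j^{-d}$, and (8) completes the proof. ∎

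When the $y_j$ are themselves sample points, we condition on them and absorb their contributions into the $c_j$. The term $e^{-cN}$ will always be negligible.

The next estimate allows the number of points to grow. Put
$$\theta=\exp\big(-(\log N)^{1/3}\big).$$

**Lemma 5.** *Let $\kappa$ be chirped and fix $C_0$. Let $y_1,\dots,y_M$ be $(\log N)^{-C_0}$-separated points in a ball of radius $C_0$, and let $v_j$ be unit vectors. For large $N$,*
$$\mathbb P\{|v_j\cdot\nabla Z(y_j)|\le\theta\ \forall j\}\le\theta^{M/2}.$$

*Proof.* Note that $M$ is at most a power of $\log N$. Put $w_\tau=\sum_j\tau_jv_j\cdot\nabla\psi(y_j-\cdot)$. Let $\chi\ge0$ be a nonzero radial bump supported in $1\le|k|\le2$. The matrix
$$\int\chi(k)(v_j\cdot k)(v_l\cdot k)e^{i\Lambda k\cdot(y_j-y_l)}dk$$
has a fixed positive diagonal, and its other entries are $O(1/(\Lambda|y_j-y_l|))$. It is therefore bounded below by $cI$ when $\Lambda$ is a large power of $\log N$. Plancherel's theorem gives $\|w_\tau\|\ge c\,a(2\Lambda)|\tau|$.

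If all $|\tau_j|\le1/\theta$, then $|w_\tau|\le\sqrt N$, so (9) is at most $e^{-c\|w_\tau\|^2}$. By (8), the probability is at most $(C\theta/a(2\Lambda))^M$. Finally, $a(2\Lambda)\ge e^{-C(\log\log N)^2}\gg\theta^{1/2}$. ∎

### B.3 Smooth Fields Do Not Follow the Noise

**Lemma 6.** *Let $\kappa$ be chirped and fix $K\ge1$. Real vector fields with $G=\Pi_KG$ satisfy $\|G\|\prec\|G\wedge\nabla Z\|$.*

*Proof.* Tile $\mathbb T$ by congruent cubes $Q$ of side between $1/2$ and $1$, and put $m=\lceil\log N\rceil$. Let $P$ be a polynomial vector field of degree at most $m$ with $\sup_Q|P|=1$. Markov's polynomial inequality gives $|\nabla P|\le Cm^2$ on $Q$. So $|P|\ge1/2$ on a subcube of side $cm^{-2}$.

Choose $M=m^{d+1}$ points of a regular grid in this subcube, and unit vectors $v_j\perp P(y_j)$. By Lemma 5, $\sup_Q|P\wedge\nabla Z|\ge\theta/2$ except with probability $\theta^{M/2}$.

These fields $P$ have a $\theta^2$-net of size $\theta^{-Cm^d}$. A union bound over the net and the cubes shows that, w.h.p., $\sup_Q|P\wedge\nabla Z|\ge\theta/4$ for all $P$ and $Q$. Since $P\wedge\nabla Z$ is $C(\log N)^3$-Lipschitz, we get $\|P\|_{L^2(Q)}\prec\|P\wedge\nabla Z\|_{L^2(Q)}$.

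Apply this to the Taylor polynomial $P_Q$ of $G$ at the center of each cube. Derivatives of $G$ of order $j$ have norm at most $K^j\|G\|$. Sobolev embedding on each cube therefore gives
$$\sum_Q\|G-P_Q\|^2_{L^2(Q)}\le(C^m/m!)^2\|G\|^2=N^{-\infty}\|G\|^2.$$
Summing over $Q$ and absorbing this error proves the lemma. ∎

## Appendix C. Proof of Spectral Collapse

Assume $\alpha<1+2/d$. Fix $0<\eta<\frac12\min(\alpha,\,1+2/d-\alpha)$, and put
$$t=N^{\eta-1/d}L^{-1/2},\qquad p=Nt^d=N^{d\eta}L^{-d/2}.$$
Then $p$ is polynomially small. A *trap* is an ordered pair $(x,y)$ of distinct samples with $|x-y|\le t$ and $|\nabla Z(x)|\le2t$.

### C.1 Existence of Traps

First use a Poisson process. Splitting it into two independent halves shows that $\nabla Z(0)$ is distributed as $S-S'$, where $S,S'$ are independent, identically distributed, symmetric, and of bounded variance. Partition a large fixed ball into $O(t^{-d})$ sets of diameter at most $t$. Cauchy–Schwarz then gives $\mathbb P\{|\nabla Z(0)|\le t\}\ge ct^d$.

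Let $T$ count the traps with $x$ in a given unit cube. Since $\nabla\psi(0)=0$, inserting $x$ and $y$ changes $\nabla Z(x)$ by $O(tN^{-1/2})$. Mecke's formula gives $\mathbb ET\ge cp^2$.

Two traps involve two, three, or four distinct points. Lemma 4, with $m=0$ and $m=1$, gives
$$\mathbb ET^2\le Cp^2+Cp^3+CN^4t^{3d}\int_{|z|\le\sqrt d}\min(1,t/|z|)^d\,dz\le C(p^2+p^4\log N)\le Cp^2.$$
Thus $\mathbb P\{T>0\}\ge cp^2=cN^{2d\eta}L^{-d}$.

Choose $cL^d$ unit cubes at mutual distance at least $10$. Their trap counts are independent. At least $cN^{2d\eta}$ of them contain a trap, except with probability $\exp(-cN^{2d\eta})$. Conditioning on exactly $n$ points multiplies this probability by $O(\sqrt n)$. So the same conclusion holds w.h.p. for $\mathcal X$.

### C.2 Proof of Theorem 2(a)

For a trap, take $f=1_x-1_y$, so that $\|f\|_\mu^2=2/N$. The first term of (5) is $O(t/N)$ and is supported within distance $2$ of $x$. In the second term, $|\nabla Z|\le Ct\log N$ at both $x$ and $y$. By (7),
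$$\frac{2E_{\epsilon,n}[f]}{\|f\|_n^2}\le\frac{CL^2t^2\log^2N}N=CLN^{2\eta-1-2/d}\log^2N\le n^{-c}.$$
Traps in different chosen cubes give disjoint supports for both $f$ and $Bf$. The bound therefore holds on their span, which has dimension at least $cN^{2d\eta}$. This span meets every subspace of smaller codimension nontrivially. ∎

## Appendix D. Proof of Spectral Convergence

Assume $\alpha>1+2/d$. Put $\gamma=d(\alpha-1)-2>0$, and fix $0<\eta<\gamma/(4d)$.

We first control a signal $h$ by $Bh$ together with its kernel average (D.1). This is where the threshold enters. We then show that the two terms of (5) cannot cancel on oscillating signals (D.2 and D.3). Finally, we recover the gradient of the smooth part of a signal (D.4).

### D.1 Samples Near Critical Points

This subsection applies to every admissible kernel. Put $r=N^{1/2+\eta}/L$, and call a sample *critical* if $|\nabla Z|\le r$ there.

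**Lemma 7.** *W.h.p., critical samples are more than distance $2$ apart, and each critical sample $x_i$ satisfies*
$$\sum_{j\ne i,\ |x_j-x_i|\le1}|\nabla Z(x_j)|^{-2}\le Cr^{-2}\log N.$$

*Proof.* Consider pairs of samples within distance $2$ at both of which $|\nabla Z|\le N^\eta r$. By Lemma 4, as in C.1, their expected number is at most
$$CL^dN^2(N^\eta r)^{2d}\log N=N^{-\gamma+4d\eta+o(1)}\to0.$$
This proves the separation. It also shows that all terms of the sum have $|\nabla Z(x_j)|>N^\eta r$.

There are $O(\log N)$ dyadic levels $t$ between $N^\eta r$ and $C\log N$. It suffices to show that, at each level, at most $M=(t/r)^2$ samples within distance $1$ of a critical sample have $|\nabla Z|\le t$. This is immediate if $M\ge CN$.

Otherwise, put $s=c(M/N)^{1/d}$. Since $M\ge N^{2\eta}$, Chernoff's bound shows that, for small $c$, every ball of radius $s$ holds at most $M/d$ samples, except with probability $N^{-\infty}$. A violation at a critical sample $y_0$ then gives, by greedy choice, at least $(M/d)^{d-1}$ tuples $(y_0,\dots,y_{d-1})$ of $s$-separated samples with $|y_j-y_0|\le1$ and $|\nabla Z(y_j)|\le t$.

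In Lemma 4 we have $\pi_j\ge\min_{i<j}|y_j-y_i|^j$. Integrating successively, the expected number of such tuples with $y_0$ critical is at most
$$CNL^dr^d\prod_{j=1}^{d-1}\big(Nt^ds^{d-jd}\log N\big).$$
Now $M\asymp Ns^d$ and $ts^{-d/2}\asymp r\sqrt N$. By Markov's inequality, a violation has probability at most
$$N^{1+o(1)}(Lr)^d(r\sqrt N)^{d(d-1)}=N^{3-3d/2-(d-1)\gamma+d^2\eta+o(1)}.$$
The exponent is negative for $d\ge2$, so we may sum over the levels. ∎

**Lemma 8.** *W.h.p., every $h:\mathcal X\to\mathbb R$ satisfies, with $u=\psi*(h\mu)$,*
$$\|h\|_\mu\le CLN^{-\eta}\sqrt{\log N}\,\big(\|Bh\|_\mu+\|u\|_{H^{d+1}}\big).$$

*Proof.* Let $b$ denote the expression in parentheses. Equation (5) and Sobolev embedding give $\|h\nabla Z\|_\mu^2\le CNb^2$. So noncritical samples contribute at most $CNr^{-2}b^2$ to $\|h\|_\mu^2$.

At a critical sample,
$$\psi(0)h(x_i)=Nu(x_i)-\sum_{j\ne i}\psi(x_i-x_j)h(x_j).$$
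Apply Cauchy–Schwarz with weights $|\nabla Z(x_j)|^2$, and use Lemma 7. The unit balls around critical samples are disjoint, so
$$\frac1N\sum_{x_i\text{ critical}}h(x_i)^2\le CN\|u\|^2_{H^{d+1}}+Cr^{-2}\log N\,\|h\nabla Z\|_\mu^2\le CNr^{-2}b^2\log N.$$
Since $Nr^{-2}=L^2N^{-2\eta}$, the lemma follows. ∎

### D.2 Frequency Truncation

From now on, $\kappa$ is chirped. Fix $K\ge1$ such that $\widehat\psi(k)\asymp a(|k|)$ for $|k|\ge K$. Define
$$\Omega=\exp\big((\log N)^{2/3}\big),\qquad[f]=\|Bf\|_\mu+L^{-2}\|f\|_\mu.$$
Then $\Omega=N^{o(1)}$ and $a(\Omega/2)=N^{-\infty}$. Also, $a(4t)\ge N^{-o(1)}a(t)$ for $t\le10\Omega$.

Replace $\psi$ and $Z$ by $\Pi_\Omega\psi$ and $\Pi_\Omega Z$, keeping their names. This changes each of their derivatives of fixed order by $N^{-\infty}$ uniformly, and changes $B$ by $N^{-\infty}$ in operator norm. The second term of $[f]$ absorbs the latter error, and Lemmas 6 and 8 remain valid.

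Apply (6), bounding the $L^2$ and $L^\infty$ norms of trigonometric polynomials through their Fourier coefficients. There are only polynomially many distinct projections $\Pi_\omega$ with $\omega\le\Omega$, so
$$\|\Pi_{10\Omega}\zeta\|_\infty\prec1,\qquad\|\nabla^j(1-\Pi_\omega)Z\|_\infty\prec a(\omega)\quad(j=1,2,\ \ 0\le\omega\le\Omega).\tag{10}$$
For $w=\Pi_{5\Omega}w$ and any signal $h$, it follows that
$$\|\Pi_{5\Omega}(w\zeta)\|\prec\|w\|,\qquad\|w\|_\mu=(1+o(1))\|w\|,\qquad\|\Pi_{5\Omega}(h\mu)\|\le(1+o(1))\|h\|_\mu.\tag{11}$$
Indeed, only $\Pi_{10\Omega}\zeta$ enters the first two estimates, and the third follows from the second by duality.

For a measure $\nu$, put $|\nu|_a=\|a(|D|)\Pi_{5\Omega}\nu\|$, where $D=-i\nabla$. We claim that
$$\big\|\Pi_\omega\big(\nu\,\nabla(1-\Pi_q)Z\big)\big\|\prec\frac{a(q)}{a(\omega)}\,|\nu|_a\qquad(0\le q\le\omega\le2\Omega).\tag{12}$$
To see this, split $(1-\Pi_q)Z$ into $O(\log N)$ pieces with frequencies in $s<|k|\le2s+1$, where $q\le s\le\Omega$. The gradient of such a piece is $\prec a(s)$ uniformly. It interacts only with $\Pi_{\omega+2s+1}\nu$, whose norm is $\prec|\nu|_a/a(\max(\omega,s))$. Since $a(s)/a(\max(\omega,s))\le a(q)/a(\omega)$, the claim follows.

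### D.3 Oscillating Signals

If the two terms of (5) cancelled, then both $h\mu$ and $\psi*(h\mu)$ would be constant along level sets of $Z$. Their waves in a direction $e$ would have to lie where $\nabla Z$ is parallel to $e$. A chirped kernel moves a fixed share of any such wave out of that set. The next proof makes this quantitative.

**Lemma 9.** *If $\Pi_K(h\mu)=0$, then $|h\mu|_a\prec[h]$.*

*Proof.* Put $\nu=h\mu$ and $u=\psi*\nu$. Then $\|u\|_{H^j}\prec|\nu|_a$ for each fixed $j$. Multiplying (5) by $\mu$ gives
$$(Bh)\mu=\nabla u+N^{-1/2}\zeta\nabla u-N^{-1/2}\nu\nabla Z.$$
Also, $\nabla u\wedge\nabla Z=Bh\wedge\nabla Z$ at every sample. By (11),
$$\|\Pi_{5\Omega}(\nabla u-N^{-1/2}\nu\nabla Z)\|\prec[h]+N^{-1/2}|\nu|_a,\qquad\|\nabla u\wedge\nabla Z\|\prec[h].\tag{13}$$

Fix $0<\delta<1/4$. Define $\omega_0$ by $a(\omega_0)=N^{-1/2+\delta}$, and put $q=\omega_0^{1/4}$. Then
$$a(q)\le N^{-1/64},\qquad\frac{\log N}{\theta q}\to0.$$

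**Low and high frequencies.** By the choice of $K$, (12), and (13),
$$\|a(|D|)\Pi_{\omega_0}\nu\|\le C\|\Pi_{\omega_0}\nabla u\|\prec[h]+N^{-\delta}|\nu|_a.\tag{14}$$
Frequencies above $\Omega/2$ contribute at most $N^{-\infty}\|h\|_\mu\le[h]$ to $|\nu|_a$.

**Localization of the remaining frequencies.** Take a smooth partition $\sum_Q\chi_Q^2=1$ of frequency space, made of lattice translates of a fixed bump dilated by $q$. Keep those $\chi_Q$ whose supports meet $\{\omega_0\le|k|\le\Omega/2\}$.

Let $k_Q$ be the center of $\chi_Q$, and put $e_Q=k_Q/|k_Q|$ and $a_Q=a(|k_Q|)\le2a(\omega_0)$. Let $P_Q$ be the Fourier projection onto a ball of radius $Cq$ containing the $q$-neighborhood of the support of $\chi_Q$. These balls have bounded overlap.

Put $Y=\nabla\Pi_qZ$. By (10), $\|Y-\nabla Z\|_\infty\prec a(q)$ and $|Y|+|\nabla Y|\le C\log N$. For $w\in\{\nu,u\}$ and $w_Q=\chi_Q(D)w$, we have
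$$\|(e_Q\wedge Y)w_Q\|\le\|\chi_Q(D)\operatorname{curl}(wY)\|+\frac{C\log N}q\|P_Qw\|.\tag{15}$$
To check this, first replace $w$ by $P_Qw$, which changes neither $w_Q$ nor $\chi_Q(D)(wY)$. Next replace $D/|k_Q|$ by $e_Q$, with an error $O(q/|k_Q|)=O(1/q)$ in the symbol. Finally, commute $Y$ with $\chi_Q(D)$. The convolution kernel of this multiplier has first absolute moment $O(1/q)$, so the commutator has norm $O(q^{-1}\log N)$. We have discarded a factor $|k_Q|^{-1}\le1$ from the curl term.

**An uncertainty inequality.** Let $S_Q=\{x:|e_Q\wedge Y(x)|\le\theta/2\}$. Let $\ell,s,U$ be as in Appendix A, with $k_0=k_Q$. Here $c(\log N)^{7/2}\le\ell\le(\log N)^5$. Put $M=\lceil\log N\rceil$.

We claim that, w.h.p., for every $Q$ and $x$, fewer than $M$ of the points $x+jse_Q$ with $|j|\le4\ell$ lie in $S_Q$. Suppose this fails, and move $x$ to a fixed $1/N$-net. We obtain $M$ separated points at which the untruncated field satisfies $|v\cdot\nabla Z|\le\theta$, for a fixed unit vector $v\perp e_Q$. There are $\exp(O(\log N\log\log N))$ choices of $Q$, net point, and indices. By Lemma 5, each has probability at most $\exp(-\frac12(\log N)^{4/3})$. This proves the claim.

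Write $S=S_Q$. Schur's test and (4) now give
$$\|1_SU(D)^p1_S\|_{\mathrm{op}}\le M\ell^{-1/3}+o(1)=o(1)\qquad(p=\pm1,\pm2).$$
Let $V=(U(D)+U(D)^{-1})/2$. This is a self-adjoint contraction, and $V^2=\frac12+\frac14(U(D)^2+U(D)^{-2})$. If $w$ is supported in $S$, then $\|Vw\|^2=(\frac12+o(1))\|w\|^2$, while $\|1_SVw\|=o(\|w\|)$. Hence $\|w\|\le2\|1_{S^c}Vw\|$.

Applying this to $1_Sw$ for an arbitrary $w$ gives
$$\|w\|\le3\|1_{S^c}w\|+2\|1_{S^c}Vw\|.$$
By (3), $u_Q=ca_Q(2\nu_Q+V\nu_Q)+o(a_Q\|\nu_Q\|)$ in $L^2$, uniformly in $Q$. Consequently,
$$a_Q\|\nu_Q\|\le C\theta^{-1}\big(a_Q\|(e_Q\wedge Y)\nu_Q\|+\|(e_Q\wedge Y)u_Q\|\big).\tag{16}$$

**Summation.** Insert (15) into (16) and take the $\ell^2$ norm over $Q$. The terms containing $P_Q$ contribute at most $C(\theta q)^{-1}\log N\,|\nu|_a=o(|\nu|_a)$.

Since $Y$ is a gradient, $\operatorname{curl}(uY)=\nabla u\wedge Y$. By (13), its norm is $\prec[h]+a(q)|\nu|_a$.

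For the other curl, write $\nu Y=\nu\nabla Z-\nu\nabla(1-\Pi_q)Z$. Taking the curl in the first estimate of (13) eliminates $\nabla u$. Since $a_Q\le2N^{-1/2+\delta}$,
$$\Big(\sum_Qa_Q^2\|\chi_Q(D)\operatorname{curl}(\nu\nabla Z)\|^2\Big)^{1/2}\prec N^\delta\big([h]+N^{-1/2}|\nu|_a\big).$$
The corresponding sum for $\nu\nabla(1-\Pi_q)Z$ is $\prec a(q)|\nu|_a$. This follows from (12), after grouping the $|k_Q|$ dyadically.

Combine these bounds with (14), and recall that $\theta^{-1}=N^{o(1)}$. We obtain $|\nu|_a\le N^{2\delta}[h]+o(|\nu|_a)$ w.h.p. Since $\delta$ is arbitrarily small, the lemma follows. ∎

### D.4 The Smooth Part

For real $g=\Pi_Kg$, formula (5) defines $Bg$ on all of $\mathbb T$. We have $Bg=\nabla\psi*g+N^{-1/2}R$, where
$$R(x)=\nabla\psi*(g\zeta)(x)-g(x)\nabla Z(x)=\int\nabla\psi(x-y)\big(g(y)-g(x)\big)\,\Pi_{10\Omega}\zeta(y)\,dy.$$
Using (10) and $\|g(\cdot-z)-g\|\le|z|\,\|\nabla g\|$, we get
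$$\|R\|\prec\|\nabla g\|,\qquad|\langle R,W\rangle|\prec\|\nabla\psi*g\|\,\|W\|+\|\nabla g\|\,\|\nabla W\|\tag{17}$$
for smooth vector fields $W$. For the second bound, write $W(x)=W(y)+(W(x)-W(y))$ in the double integral. In the first resulting term, the integral over $x$ equals $\nabla\psi*g(y)$. Note also that $\operatorname{curl}R=-\nabla g\wedge\nabla Z$.

Given a signal $f$, let $g$ be its $L^2(\mu)$-orthogonal projection onto the range of $\Pi_K$. This trigonometric polynomial is unique by (11). Put $h=f-g$, $\nu=h\mu$, and $u=\psi*\nu$. Then $\Pi_K\nu=0$ and $\|h\|_\mu\le\|f\|_\mu$.

**Lemma 10.** *Put $G=\|\nabla\psi*g\|$, $\Gamma=N^{-1/2}\|\nabla g\|$, and $H=G+\Gamma+|\nu|_a$. Then $H+[h]\prec[f]$.*

*Proof.* We have the identity
$$(Bf)\mu=Bg+\nabla u+N^{-1/2}\big((Bg+\nabla u)\zeta-\nu\nabla Z\big).$$
Define $\omega_1$ by $a(\omega_1)=N^{-1/4}$. Estimates (11), (12), and (17) give
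$$\big\|\Pi_{\omega_1}\big((Bf)\mu-\nabla\psi*g-\nabla u-N^{-1/2}R\big)\big\|\prec N^{-1/4}H.\tag{18}$$
Taking the curl yields
$$N^{-1/2}\|\Pi_{\omega_1}(\nabla g\wedge\nabla Z)\|\prec[f]+N^{-1/4}H.$$
The higher frequencies of $\nabla g\wedge\nabla Z$ involve only $(1-\Pi_{\omega_1-K})Z$, so their norm is $\prec N^{-1/4}\|\nabla g\|$. Lemma 6 therefore gives $\Gamma\prec[f]+N^{-1/4}H$.

Applying $\Pi_K$ in (18) removes $\nabla u$, and gives $G\prec[f]+\Gamma+N^{-1/4}H$. Finally, Lemma 9 and (17) give $|\nu|_a\prec[h]\prec[f]+G+\Gamma$. Combining these bounds and absorbing $N^{-1/4}H$ proves the lemma. ∎

### D.5 Proof of Theorem 2(b)

Take an even Schwartz probability density whose Fourier transform is supported in the unit ball. Dilate it by $N^{1/4}$ and periodize it, obtaining a probability density $\varphi$ on $\mathbb T$. With $g$ as in D.4, define
$$I_nf=\varphi*\psi*g.$$
This map is linear and preserves constants.

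**Approximation.** Lemma 10 gives $\|g-I_nf\|\le CN^{1/4}\|\nabla g\|\prec N^{3/4}[f]$. Lemmas 8 and 10 give $\|h\|_\mu\prec LN^{-\eta}[f]$. Since $L\ge N$ for large $n$,
$$\|f-I_nf\|_\mu=o(L)\,[f].\tag{19}$$

**Energy.** By duality, the second estimate in (17) gives $\|\varphi*R\|\prec G+N^{-1/4}\|\nabla g\|$. Convolve the expression in (18) with $\varphi$. Since $\varphi*u=0$, Lemma 10 yields
$$\big\|\nabla I_nf-\varphi*((Bf)\mu)\big\|\prec N^{-1/4}[f].$$
Convexity and homogeneity give $F^*(\varphi*((Bf)\mu))\le\varphi*(F^*(Bf)\mu)$. By (11),
$$\|F^*(\nabla I_nf)\|\le(1+o(1))\|F^*(Bf)\|_\mu+o(1)[f].\tag{20}$$

The assertions in (2) are unchanged by adding a constant to $f$, so assume $\int I_nf=0$. The Poincaré inequality on $\mathbb T$, with (11), (19), and (20), gives $\|f\|_\mu\le CL[f]$. Hence $[f]=(1+o(1))\|Bf\|_\mu$. Undoing the truncation changes $Bf$ by only $o([f])$. By (7), estimates (19) and (20) now become (2).

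**The reverse comparison.** For $v\in H^1(\mathbb T)$, apply the first estimate in (17) to $\varphi*v$. The function $\psi*\varphi$ is unaffected by truncation and is a probability density. Convexity and (11) give
$$\|F^*(B(\varphi*v))\|_\mu\le(1+o(1))\|F^*(\nabla v)\|.$$
We also have $\|\varphi*v-v\|\le CN^{1/4}\|\nabla v\|=o(L)\|\nabla v\|$.

**Eigenvalues.** Return to the original scale. Each of the linear maps $v\mapsto(\varphi*v)|_{\mathcal X}$ and $f\mapsto I_nf$ increases energy by at most a factor $1+o(1)$. Each also sends unit vectors of bounded energy to vectors of norm $1+o(1)$, uniformly.

The preimage of a subspace of codimension at most $k$ again has codimension at most $k$. By (1), the first map therefore gives $\lambda_k[E_{\epsilon,n}]\le\lambda_k[E]+o(1)$. In particular, the discrete eigenvalue is bounded. The second map then gives $\lambda_k[E]\le\lambda_k[E_{\epsilon,n}]+o(1)$. All these estimates hold w.h.p., which proves Theorem 2(b). ∎
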